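# Learning Composed Geometric Classes with Almost Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a dimension $d$, a degree $\Delta$ and $\epsilon>0$. We give polynomial time algorithms that learn any Boolean function of $k$ polynomial threshold concepts of degree $\Delta$ under arbitrary label noise. Over the grid $\{1,\dots,n\}^d$ the regret in $T$ rounds is $O(\sqrt{k^{d+\epsilon}T\log n\log T})$. Under any distribution, $O(k^{d+\epsilon}\alpha^{-2}\log(1/\alpha))$ examples give expected excess error $\alpha$. Even with unlimited time, the exponent of $k$ cannot go below $d$. More generally, any on-line learner, attribute efficient or not, can be composed with an unknown arrangement of $k$ such concepts at the price of $O(k^{d+\epsilon})$ of its runs, plus logarithmic terms for each run.

The main tool is a geometric theorem: an arrangement of $k$ algebraic surfaces of bounded degree in $\mathbb R^d$ can be cut into $O(k^{d+\epsilon})$ parts of constant description complexity. This complexity, and the exponent of our running time, depend on $\epsilon$.

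## 1 Introduction

A composition theorem turns learners for simple classes into a learner for their combinations. Ben-David, Bshouty and Kushilevitz [6] and Bshouty [11] used such theorems to learn, in polynomial time, every Boolean function of $k$ geometric concepts in constant dimension. The polynomials are large, and Bshouty and Mazzawi [13] set out to reduce the number of mistakes. Their theorem requires an attribute efficient outer class, and the treatment of wrong answers is deferred there to a full version.

For geometric concepts there is a natural benchmark. In dimension $d$, an arrangement of $k$ surfaces has $O(k^d)$ cells, and a learner who is told the arrangement can treat each cell separately. We show that a polynomial time learner who is *not* told the arrangement matches this worst-case benchmark up to a factor $k^\epsilon$ and logarithmic terms. This holds whatever is being learned inside the cells, and it holds with noise.

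Throughout, $d$, $\Delta$ and $\epsilon>0$ are constants. The constants in $O(\cdot)$ and the exponents of running times depend on them. The next three subsections state the results and relate them to earlier work.

### 1.1 Boolean Functions of Concepts with Noise

Let $C$ be the class of polynomial threshold concepts of degree $\Delta$ in $d$ variables, and let $C^\star_k$ be the class of all Boolean functions of $k$ members of $C$. It contains every polyhedron with $k$ facets and every union of $k$ balls. It also contains every network, of any depth, whose inputs are read only by $k$ threshold gates.

The algorithm of [11] learns $C^\star_k$ exactly. Even for conjunctions, the query bound quoted for it in [13] is $(2kq)^{vv^\perp}$, where $q$ is the query complexity of $C$ and $v,v^\perp\ge d$ are its VC-dimension and dual VC-dimension. Polynomial time algorithms are also known for random classification noise when $\Delta=1$ [12], and for malicious noise [11]. The rates predicted by the VC and Littlestone dimensions are attained by empirical risk minimization and by the algorithm of [7], whose direct implementations take time exponential in $k$.

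We obtain regret
$$O\left(\sqrt{k^{d+\epsilon}\,T\log n\log T}\right)$$
in polynomial time on every sequence of labeled points of $\{1,\dots,n\}^d$ (Theorem 3). For independent examples from any distribution, we obtain a randomized hypothesis of expected excess error $\alpha$ from
$$O\left(k^{d+\epsilon}\alpha^{-2}\log(1/\alpha)\right)$$
examples (Theorem 4). The corresponding lower bounds are $\Omega(\sqrt{k^dT})$ and $\Omega(k^d/\alpha^2)$. The opposite regime, with few halfspaces in high dimension, is studied in [3].

### 1.2 Outer Classes That Are Not Attribute Efficient

Let $\mathcal D$ be any class that is learnable in polynomial time with $m$ equivalence queries. Suppose that on each cell of an unknown arrangement of $k$ concepts of $C$ over $\{1,\dots,n\}^d$, the target agrees with some concept of $\mathcal D$. We learn the target in polynomial time with
$$O\left(k^{d+\epsilon}\,(m+\log n\,\log(m\log n))\right)$$
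equivalence queries, and we prove a similar statement for regret (Theorem 5). In general $\Omega(k^dm)$ queries are necessary. For example, $\mathcal D$ may consist of parities, or of halfspaces with arbitrary weights, over many additional Boolean variables.

In this bound $\log n$ is multiplied by $k^{d+\epsilon}$. We show that the exponent of this coefficient must grow with $d$ for polynomial time learners, assuming local pseudorandom generators with arbitrary polynomial stretch (Theorem 6).

### 1.3 Decomposing an Arrangement

A single cell of an arrangement may need all $k$ surfaces for its description, so a learner cannot list the possible cells. It can list sets that are described by a constant number of inequalities. Our bounds are governed by the number of such sets needed to subdivide the cells.

For hyperplanes, $O(k^d)$ simplices suffice. Whether about $k^d$ sets suffice for curved surfaces is the decomposition problem of Chazelle, Edelsbrunner, Guibas and Sharir [15]; see the discussion in [2]. The best bounds we know of are $O(k^{d+\epsilon})$ for $d\le4$ and $O(k^{2d-4+\epsilon})$ for $d>4$ [15, 20].

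Theorem 1 gives $O(k^{d+\epsilon})$ in every dimension, with a description complexity that depends on $\epsilon$. It does not bound the size of the vertical decomposition. The proof is short. We iterate Guth's polynomial partition [19], as Agarwal, Aronov, Ezra and Zahl [1] do for point location. The resulting regions do not have constant complexity. The step we add uses the fact that each of them involves only $O(\log k)$ polynomials. Any decomposition of polynomial size, applied to each region separately, therefore costs only a polylogarithmic factor.

## 2 Preliminaries

For a real polynomial $p$ in $d$ variables, $Z(p)$ is its zero set in $\mathbb R^d$ and $[p\ge0]$ is the indicator of $\{x: p(x)\ge0\}$. Let
$$C_\Delta=\{[p\ge0] : \deg p\le\Delta\},$$
and write $C=C_\Delta$, where $\Delta\ge1$. A *cell* of $c_1,\dots,c_k\in C$ is a maximal set on which the vector $(c_1(x),\dots,c_k(x))$ is constant. Thus $C_k^\star$ consists of the concepts that are constant on each cell of some $k$ members of $C$.

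A set $F\subseteq\mathbb R^d$ has *complexity at most $b$* if its indicator is $\varphi(g_1,\dots,g_b)$ for a Boolean function $\varphi$ and $g_1,\dots,g_b\in C_b$. An invertible linear change of coordinates preserves complexity. A partition of a set *decomposes* a family $\mathcal F$ if, for each $F\in\mathcal F$, every part is contained in $F$ or disjoint from it.

We use four known results. Item 1 follows from quantifier elimination and cylindrical decomposition [5]. Item 2 is due to Warren [23], and item 3 to Chazelle et al. [15]. Item 4 is the hypersurface case of Guth's theorem [19]; see also [1].

**Lemma 1.** *Fix $d$ and $b$. There are constants $a,b',c$ for which the following hold, for arbitrary real coefficients.*

1. *Let a subset of $\mathbb R^d$ be defined by a first-order formula with at most $b$ quantifiers and at most $b$ polynomials of degree at most $b$. Then it has at most $b'$ connected components, and the set and each component have complexity at most $b'$.*
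2. *If $P\ne0$ has degree at most $D$, where $D\ge1$, then $\mathbb R^d\setminus Z(P)$ has at most $6(2D)^d$ connected components.*
3. *Any $h\ge1$ sets of complexity at most $b$ are decomposed by a partition of $\mathbb R^d$ into at most $ah^a$ sets of complexity at most $b'$.*
4. *Let $\Gamma$ be a finite family of zero sets of nonzero polynomials of degree at most $b$. For every $D\ge1$ there is $P\neq0$ of degree at most $D$ such that each connected component of $\mathbb R^d\setminus Z(P)$ meets at most $c|\Gamma|/D$ members of $\Gamma$.*

It is important that $c$ does not depend on $D$.

### 2.1 The Learning Model

Let $X=\{1,\dots,n\}^d$. An instance is a pair $(x,z)$, where $x\in X$ and $z$ belongs to an arbitrary set, which may be trivial. To keep logarithms positive we assume $n,m,T\ge4$.

In the *on-line* model, in round $t$ the learner receives $(x_t,z_t)$, predicts $p_t\in[0,1]$ and then receives $y_t\in\{0,1\}$. Its loss $|p_t-y_t|$ is the probability of a mistake if it answers 1 with probability $p_t$. Nothing is assumed about the sequence. We write $L$ for the total loss and $L_f$ for the number of mistakes of a concept $f$. The *regret* for a class is $L-\min_fL_f$, where $f$ ranges over the class.

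In the *exact* model [4, 21], the learner asks equivalence queries. It proposes a hypothesis and is either told that it equals the target or given a counterexample. Learners are deterministic, and hypotheses can be evaluated in polynomial time.

An exact learner with $m$ queries gives an on-line learner: predict with the current hypothesis, and pass each mistake on as a counterexample. If the simulation gets stuck or exceeds its time or query bound, predict 0 from then on. This learner has loss at most $m$ on every sequence that is consistent with its class.

For a class $\mathcal D$ of concepts on the pairs $(x,z)$, the *piecewise class* $\mathcal D[C,k]$ consists of the concepts $f$ with the following property. There are $c_1,\dots,c_k\in C$ such that, for each of their cells, some concept of $\mathcal D$ agrees with $f$ whenever $x$ lies in that cell.

## 3 The Decomposition Theorem

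**Theorem 1.** *For all $d,b$ and $\epsilon>0$ there are constants $A$ and $B$ such that any $k\ge1$ subsets of $\mathbb R^d$ of complexity at most $b$ are decomposed by a partition of $\mathbb R^d$ into at most $Ak^{d+\epsilon}$ sets of complexity at most $B$.*

The proof is by induction on $d$, for all $b$ and $\epsilon$ at once. The case $d=0$ is trivial. For the rest of this section let $d\ge1$, and assume the theorem in dimension $d-1$. We first treat the points on a single hypersurface.

**Lemma 2.** *For all $b_1$ and $D$ there are $A_1$ and $B_1$ with the following property. Let $P\ne0$ have degree at most $D$, and let $\mathcal F$ be a family of $h\ge1$ sets of complexity at most $b_1$. Then $\mathcal F$ is decomposed by a partition of $Z(P)$ into at most $A_1h^d$ sets of complexity at most $B_1$.*

*Proof.* We may assume that $P$ is not constant. Choose coordinates in which the leading homogeneous part of $P$ does not vanish at $(0,\dots,0,1)$. Then each vertical line meets $Z(P)$ in at most $D$ points.

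For $1\le i\le D$, let $Z_i$ be the set of points of $Z(P)$ that have exactly $i-1$ points of $Z(P)$ below them on their vertical line. These sets partition $Z(P)$. The projection $\pi$ that drops the last coordinate is injective on each of them. By Lemma 1(1), the sets $Z_i$ and $\pi(Z_i\cap F)$, for $F\in\mathcal F$, have complexity bounded in terms of $d$, $b_1$ and $D$.

For each $i$, apply the induction hypothesis with $\epsilon=1$ to the $h$ sets $\pi(Z_i\cap F)$. It gives a partition of $\mathbb R^{d-1}$ into $O(h^d)$ sets $\sigma$ of bounded complexity. By injectivity, a point $x\in Z_i$ lies in $F$ if and only if $\pi(x)\in\pi(Z_i\cap F)$. Hence the sets $Z_i\cap\pi^{-1}(\sigma)$ form the required partition. ■

Call the zero set of a nonzero polynomial of degree at most $b$ a *surface*. A set *respects* a surface if it is contained in the surface or in one connected component of its complement.

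**Lemma 3.** *For every $\epsilon>0$ there are constants $\rho\ge2$, $A_2\ge1$ and $B_2$ with the following property. Let $j\ge0$, and let $\Gamma$ be a set of fewer than $\rho^j$ surfaces. Then $\mathbb R^d$ has a partition into at most $2A_2\rho^{j(d+\epsilon)}$ regions, each of which respects every surface of $\Gamma$ and is an intersection of at most $j$ sets of complexity at most $B_2$.*

*Proof.* Take $c$ from Lemma 1(4). Fix an integer $D$ so large that $\rho=D/c$ satisfies
$$\rho\ge2\qquad\text{and}\qquad 6(2D)^d\le\tfrac12\rho^{d+\epsilon}.$$
We use induction on $j$. If $\Gamma$ is empty, and in particular if $j=0$, take the single region $\mathbb R^d$. Otherwise take $P$ from Lemma 1(4).

Apply Lemma 2 to $P$ and to the family that consists of the surfaces of $\Gamma$ and the components of their complements. By Lemma 1(1) this family has $O(|\Gamma|)$ members of bounded complexity. We obtain a partition of $Z(P)$ into at most $A_2\rho^{jd}$ regions that respect all the surfaces. This determines $A_2$, independently of $j$. Let $B_2$ bound both the complexity of these regions and that of the components of $\mathbb R^d\setminus Z(P)$. It is also independent of $j$.

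Now let $\tau$ be a component of $\mathbb R^d\setminus Z(P)$, and let $\Gamma_\tau$ be the set of surfaces of $\Gamma$ that meet $\tau$. Since $\tau$ is connected, it respects all the other surfaces of $\Gamma$. Also $|\Gamma_\tau|\le|\Gamma|/\rho<\rho^{j-1}$. Take the partition for $\Gamma_\tau$ given by the induction hypothesis, and intersect its regions with $\tau$. Each resulting region respects all of $\Gamma$ and is an intersection of at most $j$ sets of complexity at most $B_2$.

The total number of regions is at most
$$A_2\rho^{jd}+\tfrac12\rho^{d+\epsilon}\cdot2A_2\rho^{(j-1)(d+\epsilon)}\le2A_2\rho^{j(d+\epsilon)}.\qquad■$$

*Proof of Theorem 1.* Let $\Gamma$ consist of the zero sets of the nonzero polynomials that describe the $k$ given sets, so $|\Gamma|\le bk$. On a region that respects all of $\Gamma$, each of these polynomials has a constant sign.

Apply Lemma 3 with $\epsilon/2$ and with the least $j$ for which $\rho^j>bk$. Then $\rho^j\le\rho bk$ and $j=O(\log 2k)$. We get $O(k^{d+\epsilon/2})$ regions that decompose the given sets.

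Consider one region $R=F_1\cap\dots\cap F_h$, where $h\le j$ and each $F_i$ has complexity at most $B_2$. Apply Lemma 1(3) to $F_1,\dots,F_h$ alone. Each part obtained lies inside $R$ or outside it. The parts inside $R$ therefore partition $R$ into at most $aj^a$ sets of complexity at most $B$, where $a$ and $B$ depend only on $d$ and $B_2$. Doing this for every region gives
$$O\left(k^{d+\epsilon/2}(\log2k)^a\right)=O(k^{d+\epsilon})$$
parts in all. ■

## 4 The Algorithm

Fix $A$ and $B$ as in Theorem 1 for $b=\Delta$, and put
$$N=\lceil Ak^{d+\epsilon}\rceil,\qquad G=C_B .$$
The cells of the unknown concepts are then subdivided into at most $N$ parts, each of the form $\varphi(g_1,\dots,g_B)$ with $g_i\in G$.

The learner never computes this subdivision. It keeps a *specialist* for every way in which one such part might behave on the points seen so far. Since $B$ is constant, there are polynomially many of these. Each specialist runs a private copy of a base learner on the points of its own part and abstains elsewhere. The learner combines the specialists by a weighted vote, and on each true part it does nearly as well as the specialist of that part. The true parts are disjoint, so each round is charged at most once.

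Specialists come from [18, 9], the use of one learner per region appears in [8], and our linear update is of the kind analyzed in [14]. Subsection 4.1 constructs the candidates for the $g_i$, and subsection 4.2 gives the algorithm and its analysis.

### 4.1 Following All Threshold Concepts

Maass and Turán [22] learn halfspaces over an integer grid of constant dimension in polynomial time, with halfspaces as hypotheses. The number of counterexamples is logarithmic in the side of the grid. Map $x\in X$ to the vector of its monomials of degree at most $B$. This gives an algorithm $\mathcal A$ that learns $G$ over $X$, with hypotheses in $G$, after at most $q=O(\log n)$ counterexamples.

We use the procedure **Find_Complete** of [13] in incremental form. We keep a set $E_t$ of paused runs of $\mathcal A$. Each run $e$ has a current hypothesis $h_e$, and $E_0$ contains only the initial run $e_0$.

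Suppose that $x_t$ has not appeared before. For each $e\in E_{t-1}$, consider the labeling that agrees with $h_e$ on $x_1,\dots,x_{t-1}$ and disagrees with it on $x_t$. Copy the run $e$, and give the copy counterexamples from this labeling until its hypothesis realizes the labeling. If this succeeds within the time and query bounds of $\mathcal A$, the copy is the *child* of $e$ in round $t$. Otherwise the copy is discarded.

The set $E_t$ consists of $E_{t-1}$ and these children. A repeated point produces no children.

**Fact 1.** *We have $|E_t|\le(t+1)^{O(1)}$. For every $g\in G$ there are runs $e_t(g)\in E_t$, with $e_0(g)=e_0$, such that:*

1. *If the hypothesis of $e_{t-1}(g)$ agrees with $g$ on $x_t$, then $e_t(g)=e_{t-1}(g)$.*
2. *Otherwise $e_t(g)$ is the child of $e_{t-1}(g)$ in round $t$. This happens in at most $q$ rounds.*

*Proof.* By induction, different runs of $E_t$ label $x_1,\dots,x_t$ differently. The VC-dimension of $G$ is constant, so Sauer's lemma bounds $|E_t|$.

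For the second claim, we maintain that $e_t(g)$ agrees with $g$ on $x_1,\dots,x_t$ and has received only correct counterexamples for $g$. If $e_{t-1}(g)$ errs on $x_t$, then $x_t$ is new and the labeling given to the copy is the labeling by $g$. The copy is then a legal run of $\mathcal A$ with target $g$, so it is not discarded. Each such step adds at least one counterexample to a legal run, and a legal run receives at most $q$. ■

### 4.2 The Main Algorithm

Let $\mathcal B_0$ and $\mathcal B_1$ be on-line learners, possibly identical. For a set $I$ of rounds, run each of them on the rounds of $I$ only, and let $L_{\mathcal B}(I)$ be the smaller of the two losses.

A specialist is a tuple $s=(a,\varphi,e_1,\dots,e_B)$, where $a\in\{0,1\}$, $\varphi$ is a Boolean function of $B$ variables, and the $e_i$ are runs. It has a weight $w_s$ and a private copy of $\mathcal B_a$. It is *awake* on $x$ if $\varphi(h_{e_1}(x),\dots,h_{e_B}(x))=1$. The algorithm is shown in Figure 1.

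```
Algorithm Piecewise(B_0, B_1, η, T).

1. β ← 1/(2BT).
2. For all a and φ, create the specialist (a, φ, e_0, ..., e_0)
      with weight 1 and a fresh copy of B_a.
3. For t = 1 to T do
4.    Receive (x_t, z_t). Let S be the current set of specialists.
5.    Each awake s in S gets a prediction p_s from its copy.
6.    Predict p_t, the weighted mean of these p_s rounded down to a
         multiple of 1/T (p_t = 0 if no specialist is awake).
7.    Receive y_t and compute the children of the runs for x_t.
8.    For each s in S and each nonempty set J of positions whose
         runs have children, create an offspring of s:
         replace the runs in J by their children, duplicate the
         learner of s, and give the offspring weight β^|J| · w_s.
9.    For each awake s in S,
         w_s ← w_s · (1 + η(|p_t − y_t| − |p_s − y_t|)),
         and pass the labeled example to the learner of s.
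```

**Fig. 1.** Composing on-line learners with an unknown arrangement

An offspring inherits the state that its parent had before the round, and it is not updated in the round of its creation.

A *lineage* starts at an initial specialist. In each round it either stays at its current specialist or moves to an offspring of that specialist created in that round. Its *cost* is the sum of $|J|$ over its moves. It is *active* in the rounds in which it stays and its specialist is awake. Thus the learner carried by a lineage is run on exactly the active rounds.

**Fact 2.** *Let $0<\eta\le1/2$, and let $W_0$ be the initial total weight. Consider a lineage of cost $r$ whose set of active rounds is $I$, and whose learner has total loss $L'$ on them. Then*
$$\sum_{t\in I}|p_t-y_t|\le(1+4\eta)L'+\frac2\eta\left(2+\ln W_0+r\ln\frac1\beta\right).$$

*Proof.* Let $W$ be the total weight at the start of a round. Line 8 adds at most $((1+\beta)^B-1)W\le W/T$.

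The loss is an affine function of the prediction. So $|p_t-y_t|$ differs by at most $1/T$ from the weighted mean loss of the awake specialists, and line 9 adds at most $W/T$. Hence no weight ever exceeds $(1+2/T)^TW_0\le e^2W_0$.

For $t\in I$, write $\ell_t=|p_t-y_t|$ and let $\ell_t'$ be the loss of the lineage. We have $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and $(\ell_t-\ell'_t)^2\le\ell_t+\ell_t'$. Taking the logarithm of the final weight of the lineage gives
$$2+\ln W_0\ \ge\ -r\ln\frac1\beta+\eta(1-\eta)\sum_{t\in I}\ell_t-\eta(1+\eta)L' .$$
The claim follows from $(1+\eta)/(1-\eta)\le1+4\eta$ and $1/(1-\eta)\le2$. ■

Put
$$\Lambda=2+\ln\left(2\cdot2^{2^B}\right)+Bq\ln(2BT)=O(\log n\log T).$$

**Theorem 2.** *Let $0<\eta\le1/2$. For every sequence of at most $T$ labeled instances and all $c_1,\dots,c_k\in C$, there are disjoint sets of rounds $I_1,\dots,I_N$ such that the points $x_t$, $t\in I_j$, lie in a single cell of $c_1,\dots,c_k$ for each $j$, and the loss of* **Piecewise** *satisfies*
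$$L\le(1+4\eta)\sum_{j=1}^NL_{\mathcal B}(I_j)+\frac{3N\Lambda}\eta .$$
*The running time is polynomial in $T$, $\log n$, the length of $\eta$ and the running times of $\mathcal B_0$ and $\mathcal B_1$.*

*Proof.* Let $\sigma_1,\dots,\sigma_N$ be the partition given by Theorem 1, padded with empty sets. Each $\sigma_j$ is contained in a cell.

Fix $j$, and write the indicator of $\sigma_j$ as $\varphi(g_1,\dots,g_B)$. By Fact 1, for each $a\in\{0,1\}$ the specialists
$$(a,\varphi,e_t(g_1),\dots,e_t(g_B)),\qquad t=0,1,\dots,$$
form a lineage of cost at most $Bq$. In a round in which it stays, all its hypotheses are correct on $x_t$, so it is awake exactly when $x_t\in\sigma_j$.

Let $I_j$ be its set of active rounds. This set does not depend on $a$. It contains only rounds with $x_t\in\sigma_j$, and it misses at most $Bq$ of those. Applying Fact 2 to the better value of $a$ gives
$$\sum_{t\in I_j}|p_t-y_t|\le(1+4\eta)L_{\mathcal B}(I_j)+\frac{2\Lambda}\eta .$$

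Since the $\sigma_j$ form a partition, the $I_j$ are disjoint and cover all but at most $NBq\le N\Lambda/\eta$ rounds. Each uncovered round costs at most 1. Summing over $j$ proves the bound.

Every specialist created in line 8 has a unique parent, so no tuple is created twice. There are therefore at most $2\cdot2^{2^B}|E_T|^B=T^{O(1)}$ specialists. Because of the rounding in line 6, each weight is a product of at most $T$ rational numbers of polynomial length. This gives the time bound. ■

## 5 Applications

For the lower bounds, note that when $n>k$, a set of $k$ axis-parallel halfspaces can cut $X$ into at least $(k/d)^d$ cells. The VC-dimension of $C_k^\star$ is therefore at least $(k/d)^d$.

**Theorem 3.** *Over $X=\{1,\dots,n\}^d$, given $k$ and $T$, there is an on-line learner for $C_k^\star$ that runs in time polynomial in $k$, $T$ and $\log n$ and has regret*
$$O\left(\sqrt{k^{d+\epsilon}\,T\log n\log T}\right).$$
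*Also, for any given $0<\eta\le1/2$, the bound $L\le(1+4\eta)L_f+O(k^{d+\epsilon}\log n\log T/\eta)$ is attained for all $f\in C_k^\star$ simultaneously.*

*Proof.* Let $\mathcal B_a$ always predict $a$. Apply Theorem 2 to the concepts that define $f$. Since $f$ is constant on the points of each $I_j$, we have $\sum_jL_{\mathcal B}(I_j)\le L_f$. This proves the second statement.

It also bounds the regret by $4\eta T+3N\Lambda/\eta$. If $T\ge4N\Lambda$, take for $\eta$ the largest power of 2 not exceeding $\sqrt{N\Lambda/T}$. Otherwise the regret is at most $T\le2\sqrt{N\Lambda T}$. ■

For $n>k$ and $T\ge k^d$, every learner has regret $\Omega(\sqrt{k^dT})$ on some sequence [7].

For independent examples the grid is not needed. The *error* of a randomized hypothesis $p:\mathbb R^d\to[0,1]$ is $\mathrm{err}(p)=\mathbf E\,|p(x)-y|$. For the time bound we assume that the coordinates of the examples are given as rational numbers.

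**Theorem 4.** *Given $k$ and $0<\alpha\le1/2$, there is an algorithm that draws*
$$O\left(k^{d+\epsilon}\alpha^{-2}\log(1/\alpha)\right)$$
*independent examples from an arbitrary distribution on $\mathbb R^d\times\{0,1\}$ and outputs a randomized hypothesis $p$ with*
$$\mathbf E\,\mathrm{err}(p)\le\inf_{f\in C_k^\star}\mathrm{err}(f)+\alpha .$$
*Its running time is polynomial in the total length of the examples.*

*Proof.* It suffices to obtain excess error $O(\alpha)$, and we may assume that $\alpha$ is a power of 2.

Draw a set $U$ of $u=O((N/\alpha)\log(N/\alpha))$ points. The symmetric differences of members of $G$ form a class of constant VC-dimension. By the net theorem [10], with probability at least $1-\alpha$, any two members of $G$ that agree on $U$ disagree on a set of probability at most $\alpha/N$. The failure of this event adds at most $\alpha$ to the expected error, so assume that it holds.

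Compute a set $G'\subseteq G$ with one representative for each labeling of $U$ by $G$. To do so, add the points one at a time, and test both extensions of each labeling by linear programming. Then $|G'|=u^{O(1)}$.

Run **Piecewise** on $T=\lceil N\alpha^{-2}\ln u\rceil$ new examples, with $\eta=\alpha$ and the two constant base learners, and with the following changes. Start with all the specialists $(a,\varphi,g_1',\dots,g_B')$, where $g_i'\in G'$, and omit the children and offspring. Fact 2 still applies, with $r=0$ and $\ln W_0=O(\log u)$. Output the average $p$ of the $T$ prediction functions used. Each of them is independent of the example on which it is used, so $\mathbf E\,\mathrm{err}(p)=\mathbf E L/T$.

Fix $f\in C_k^\star$, with parts $\sigma_1,\dots,\sigma_N$ from Theorem 1, and let $a_j$ be the value of $f$ on $\sigma_j$. Obtain $\sigma'_j$ from $\sigma_j$ by replacing each of its $B$ defining concepts by its representative. Let $Y$ be the number of pairs $(t,j)$ for which $x_t$ lies in exactly one of $\sigma_j$ and $\sigma_j'$. Then $\mathbf EY\le B\alpha T$.

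Consider the $N$ specialists that predict $a_j$ on $\sigma'_j$. Their losses sum to at most $L_f+Y$, and there are at most $Y$ rounds in which none of them is awake. Summing Fact 2 over them gives
$$L\le(1+4\alpha)(L_f+Y)+Y+O(N\log u/\alpha).$$
Take expectations and divide by $T$. This gives $\mathbf E\,\mathrm{err}(p)\le\mathrm{err}(f)+O(\alpha)$.

The number of examples is $O(N\alpha^{-2}\log(N/\alpha))$. The factor $\log N$ is absorbed by starting with $\epsilon/2$ in place of $\epsilon$. ■

For sufficiently small $\alpha$, the bound on the VC-dimension shows that $\Omega(k^d/\alpha^2)$ examples are necessary [17].

We now allow an arbitrary class inside the cells.

**Theorem 5.** *Let $\mathcal D$ be a class of concepts on the pairs $(x,z)$, where $x\in\{1,\dots,n\}^d$.*

1. *If $\mathcal D$ is exactly learnable with $m$ equivalence queries, then $\mathcal D[C,k]$ is exactly learnable with*
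$$O\left(k^{d+\epsilon}\,(m+\log n\,\log(m\log n))\right)$$
*equivalence queries.*
2. *Suppose that $\mathcal D$ has an on-line learner with regret at most $R(t)$ on all sequences of every length $t$, where $R\ge0$ is concave and nondecreasing. Then $\mathcal D[C,k]$ has an on-line learner whose regret in $T$ rounds is at most*
$$N\,R(T/N)+O\left(\sqrt{NT\log n\log T}\right),\qquad N=O(k^{d+\epsilon}).$$

*The running time is polynomial in $k$, $\log n$, the running time of the given learner and, in the second case, $T$.*

*Proof.* Let both $\mathcal B_0$ and $\mathcal B_1$ be the given learner. In the first case, convert it to an on-line learner as in subsection 2.1.

For the first claim, run **Piecewise** with $\eta=1/2$ on the counterexamples only. In each round, ask the hypothesis that is 1 exactly where line 6 would predict at least $1/2$. Every counterexample then has loss at least $1/2$.

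The examples of each $I_j$ are consistent with a concept of $\mathcal D$, so $L_{\mathcal B}(I_j)\le m$. If $T$ counterexamples were received, Theorem 2 would give
$$T/2\le3Nm+6N\Lambda .$$
This fails for $T=\lceil KN(m+\log n\log(Nm\log n))\rceil$ when $K$ is a sufficiently large constant. So the target is found within $T$ queries. Again $\log N$ is absorbed in $k^\epsilon$.

For the second claim, let $f\in\mathcal D[C,k]$. By concavity and monotonicity,
$$\sum_jL_{\mathcal B}(I_j)\le L_f+\sum_jR(|I_j|)\le L_f+N\,R(T/N).$$
The sum on the left is also at most $T$. Hence Theorem 2 bounds the regret by $NR(T/N)+4\eta T+3N\Lambda/\eta$, and we choose $\eta$ as in Theorem 3. ■

Suppose that the concepts of $\mathcal D$ ignore $x$, and that an adversary can force $m$ mistakes on $\mathcal D$. For $n>k$ it can do so in each of $(k/d)^d$ cells in turn. Thus the term $k^{d+\epsilon}m$ is optimal up to the factor $k^\epsilon$.

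**Corollary 1.** *Let $\mathcal C=\{\mathcal C^{(\ell)}\}$ be a class over Boolean variables that is closed under fixing variables to constants. Suppose that $\mathcal C^{(\ell)}$ is learnable in polynomial time with $m$ equivalence queries. Then the concepts*
$$f(z_1,\dots,z_\ell,\,c_1(x),\dots,c_k(x)),\qquad f\in\mathcal C^{(\ell+k)},\quad c_i\in C,$$
*over $X\times\{0,1\}^\ell$ are learnable in polynomial time with the number of queries in Theorem 5(1).*

*Proof.* On each cell the last $k$ arguments are constant, so these concepts belong to $\mathcal C^{(\ell)}[C,k]$. ■

Finally we consider the coefficient of $\log n$. There are at most $(2dn)^k2^{(k+1)^d}$ Boolean functions of $k$ axis-parallel halfspaces over $X$. The halving algorithm [21] therefore learns them with $O(k^d+k\log n)$ queries, in exponential time. No bound of this shape is attainable in polynomial time for large $d$, under the following assumption of Daniely and Vardi [16].

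**Assumption (local pseudorandom generators).** For every constant $s>1$ there are a constant $d$ and a predicate $P:\{0,1\}^d\to\{0,1\}$ with the following property. Choose $w\in\{0,1\}^\kappa$ uniformly. Choose $\kappa^s$ independent uniform $d$-tuples $S$ of distinct indices, and label each by $P(w_S)$. No probabilistic polynomial time algorithm distinguishes this list, with advantage greater than $1/3$, from one with independent uniform labels.

**Theorem 6.** *Under this assumption, for every integer $s\ge1$ there is a dimension $d$ with the following property. For no constant $a$ are the Boolean functions of $k$ axis-parallel halfspaces over $\{1,\dots,n\}^d$ exactly learnable, in time polynomial in $k$ and $\log n$, with $O(k^a+k^s\log n)$ equivalence queries.*

*Proof.* Take $d$ and $P$ from the assumption for $s+1$. Suppose that such a learner exists, where $a\ge1$ is an integer, and convert it to an on-line learner.

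Put $R=\kappa^a$ and $n=\kappa2^R$. Identify $\{1,\dots,n\}$ with the lexicographically ordered pairs $(i,v)$, where $1\le i\le\kappa$ and $0\le v<2^R$. Choose independent uniform $R$-bit numbers $\theta_1,\dots,\theta_\kappa$, and define
$$\psi(i,v)=[\theta_i\ge v],\qquad f(x)=P(\psi(x_1),\dots,\psi(x_d)).$$
The function $\psi$ changes value at most $2\kappa$ times. So $f$ is a function of $k=2d\kappa$ axis-parallel halfspaces.

Let $v_{i,r}$ consist of the $r-1$ leading bits of $\theta_i$, followed by a 1 and then zeros. Then $\psi(i,v_{i,r})$ is the $r$th bit of $\theta_i$.

Present examples in stages $r=1,\dots,R$. In stage $r$, draw $\kappa^{s+1}$ tuples $(i_1,\dots,i_d)$ as in the assumption, and present the points $((i_1,v_{i_1,r}),\dots,(i_d,v_{i_d,r}))$. These points depend only on the tuples and on the first $r-1$ bits of the $\theta_i$. Their labels are the output of the generator whose seed consists of the $r$th bits.

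The learner makes $O(k^a+k^s\log n)=O(\kappa^sR)$ mistakes in all. In a uniformly chosen stage it therefore makes $O(\kappa^s)$ mistakes in expectation.

A distinguisher chooses $r$ uniformly and simulates the first $r-1$ stages with its own random bits. It uses the challenge list for stage $r$, and accepts if fewer than $\kappa^{s+1}/4$ mistakes occur in that stage. By Markov's inequality, it accepts the output of the generator with probability $1-O(1/\kappa)$. With uniform labels the mistakes are independent fair coins, so it accepts with probability $o(1)$. It runs in time polynomial in $\kappa$, which contradicts the assumption. ■

Our upper bounds use the algebraic structure of the concepts, and they require all $k$ concepts to share the same $d$ coordinates. We do not obtain the optimal regret exponent for abstract classes of constant VC-dimension. Nor do we settle whether a halfspace with arbitrary weights is learnable over concepts that depend on many different small sets of coordinates.
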